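# Missing One Example Is Enough: The Exact Complexity of Accelerated Mini-Batch Prox-SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Acc-Prox-SVRG combines Nesterov's momentum with variance-reduced gradients on mini-batches of $b$ out of $n$ examples. Its known complexity contains the factor $(n-b)/(n-1)$, and for a very large condition number $\kappa$ it guarantees acceleration only when $b=n$. We ask how many examples can really be left out. For quadratic problems, a constant fraction can be left out at every $\kappa$, at the cost of at most a logarithm. For general convex problems, we prove that the optimally tuned method needs
$$\Theta\Big(\Big(\sqrt\kappa+\frac{n-b}{b(n-1)}\,\kappa\Big)\log\frac1\epsilon\Big)$$
iterations for every $n$ and $b$. With the usual parameters and $\kappa\ge Cn^4$, omitting one random example per iteration can make the expected error grow exponentially. The same holds for plain mini-batch Nesterov, even when all components are strongly convex and share their minimizer.

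## 1 Introduction

We study the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x)=g(x)+h(x),\qquad g=\frac1n\sum_{i=1}^n g_i,\quad n\ge2,$$
in the setting of Nitanda [1].

**Assumption 1.** *Every $g_i$ is convex with an $L$-Lipschitz gradient.*

**Assumption 2.** *The average $g$ is $\mu$-strongly convex.*

**Assumption 3.** *The regularizer $h$ is closed, proper and convex.*

Let $\kappa=L/\mu$, and let $x_*$ be the minimizer. Averaging $b$ examples drawn without replacement multiplies the variance of one example by
$$\sigma^2=\frac{n-b}{b(n-1)}.$$
Nitanda proved that Acc-Prox-SVRG needs $O((\sqrt\kappa+\sigma^2\kappa)\log(1/\epsilon))$ inner iterations. For large batches, this is an accelerated rate only if $O(n^2/\sqrt\kappa)$ examples are left out. One might expect this restriction to be an artifact of the proof. No example carries more than $n$ times the average curvature, so omitting one at random looks like a small relative perturbation at any $\kappa$.

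Existing lower bounds do not decide the matter. Oracle bounds cannot, because Katyusha [2], which uses a different momentum, needs only $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradients. The lower bounds specific to stochastic momentum that we know of use quadratics. Kidambi et al. [3] and Liu and Belkin [4] ruled out small-batch acceleration for the heavy-ball and Nesterov methods, respectively. Assran and Rabbat [5] showed that Nesterov's method can diverge on finite sums. Morwani et al. [6] gave batch-dependent lower bounds for Gaussian regression, and Garg and Dereziński [7] gave upper bounds for interpolating quadratics. Closest to our question, Dang et al. [8] showed that the heavy-ball method with one particular tuning needs a $\kappa$-dependent batch size under sampling without replacement.

Nesterov's method differs from the heavy-ball method by a damping proportional to the curvature [9]. On quadratics, this damping absorbs the noise of a nearly full batch (Proposition 1). Hence no quadratic example can establish tightness in this regime.

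In this paper, we show that Nitanda's bound is nevertheless tight for all $n$, $b$ and $\kappa\ge2$, whatever the learning rate, the stage length and the constant momentum in $[0,1]$. Non-quadratic counterexamples are known for the deterministic heavy-ball method [10, 11]. In our case the deterministic method is accelerated, so the instability has to be powered by the noise. We borrow the idea of turning noise into torque from Brownian motors in physics [12, 13], and we realize it with a convex finite sum.

## 2 The Method and a Hard Problem

Figure 1 recalls the method, whose gradient estimator is that of SVRG [14]. By *plain mini-batch Nesterov* we mean a single stage with $v_k=\nabla g_{I_k}(y_k)$.

> **Parameters:** $m\ge1$, $\eta>0$, $1\le b\le n$, $\beta\in[0,1]$, and a starting point $\tilde x_1$.
>
> **For** $s=1,2,\dots$
> - Set $\tilde x=x_0=x_1=\tilde x_s$.
> - **For** $k=1,\dots,m$, draw a fresh uniform subset $I_k$ of size $b$, and set
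>   - $y_k=x_k+\beta(x_k-x_{k-1})$,
>   - $v_k=\nabla g_{I_k}(y_k)-\nabla g_{I_k}(\tilde x)+\nabla g(\tilde x)$,
>   - $x_{k+1}=\mathrm{prox}_{\eta h}(y_k-\eta v_k)$.
> - Set $\tilde x_{s+1}=x_{m+1}$.

Figure 1: Acc-Prox-SVRG. Here $g_I=\frac1b\sum_{i\in I}g_i$.

We construct a problem with $h=0$ on which the method diverges whenever
$$\eta\le\frac2L\qquad\text{and}\qquad \eta L\sigma^2\ge C_0\max\Big\{\frac1m,\ 1-\beta,\ \sqrt{\mu\eta}\Big\},\tag{1}$$
where $C_0$ is an absolute constant.

The problem works like an engine with $N$ cylinders. It has $N$ quickly oscillating coordinates and one slowly oscillating planar coordinate $W$. Sampling noise heats the fast coordinates at which $W$ currently points, and these push $W$ counterclockwise. Each cylinder pushes back during the rest of the revolution, but only with strength $1/N$.

**Constants.** Fix $N=10^{24}$. Let $\rho$ be the reciprocal of a sufficiently large integer, and then take $C_0$ sufficiently large in terms of $\rho$. Constants in $O(\cdot)$ and $\asymp$ are absolute and do not depend on $\rho$. Euclidean norms are written $|\cdot|$.

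**Cylinders.** Take a smooth function $\chi$ with $\chi(\phi+\pi)=-\chi(\phi)$ that is nonzero exactly where $\mathrm{dist}(\phi,\pi\mathbb Z)<\pi/N$. For $j=1,\dots,N$, put
$$\chi_j(\phi)=\frac{\chi(\phi-j\pi/N)}{\big(\sum_{l=1}^N\chi(\phi-l\pi/N)^2\big)^{1/2}},\qquad M_j(\phi)=\int_0^\phi\Big(\chi_j^2-\frac1N\Big).$$
Then $\sum_j\chi_j^2=1$, with at most two nonzero terms at each angle. The $\chi_j^2$ are translates of one another, so each has mean $1/N$. Thus $M_j$ is $\pi$-periodic and $|M_j|\le\pi/N$.

For $t,t'\ge0$, let $\Phi(t,t')=tt'/(t+t')$. In each argument, $\Phi$ is nondecreasing, concave, subadditive and 1-Lipschitz. Also $\Phi(t,t')\le\min\{t,t'\}$. For $W\in\mathbb R^2$ with polar angle $\phi$, and $U,V\in\mathbb R^N$, define
$$G_j(W)=|W|\chi_j(\phi),\qquad q(U,W)=\frac{\langle U,G(W)\rangle\,|W|^2}{|U|^2+|W|^2},$$
$$\psi_j(V_j,W)=-M_j(\phi)\,\Phi(V_j^2,|W|^2),\qquad \psi=\sum_j\psi_j .$$
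All of these are extended by continuity. The map $G$ is odd and Lipschitz, and $|G(W)|=|W|$.

**Noise.** Condition (1) forces $b<n$, so $1/n\le\sigma\le1$. Let $r=\max\{1,\lfloor n\sigma/2\rfloor\}$. Then $r\le n/2$ and $\sigma/4\le r/n\le\sigma$. Put
$$\theta_i=\rho\Big(\frac nr\mathbf 1_{i\le r}-1\Big),\qquad \nu^2=\rho^2\sigma^2\frac{n-r}r,\qquad \zeta_k=\frac1{\nu b}\sum_{i\in I_k}\theta_i .$$
The $\zeta_k$ are independent, with mean zero and variance one.

**Scales.** Set
$$\ell=\Big\lceil\frac1{\rho^5\eta L\sigma}\Big\rceil,\quad \alpha^2=\frac1{\rho\ell},\quad \omega=\frac{\pi\rho}\ell,\quad T=\frac{2\ell}\rho,\quad \delta=\rho^2\nu^2,\quad \gamma=\rho\delta\omega .$$
Here $\alpha$ and $\omega$ are the fast and slow frequencies, the integer $T=2\pi/\omega$ is the slow period, and $\gamma$ is the scale of the growth rate.

**Components.** For $x=(u,w)\in\mathbb R^N\times\mathbb R^2$, write $U=\alpha u$, $V=U/\sqrt\delta$ and $W=\omega w$. Define
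$$F=\tfrac12|U|^2+\tfrac12|W|^2+\rho\delta\,\psi(V,W),\qquad A=\tfrac12|U|^2+\tfrac12|W|^2+\rho\,q(U,W),$$
$$g_i=(F+\theta_iA)/\eta .\tag{2}$$
Since $\sum_i\theta_i=0$, we have $f=F/\eta$. The problem does not depend on $m$ or $\beta$.

## 3 Analysis

We assume (1) and follow one stage on problem (2). Let $(V_k,W_k)$ and $(\tilde V,\tilde W)$ be the coordinates of $x_k$ and $\tilde x$. The velocities are
$$R_k=(u_k-u_{k-1})/\sqrt\delta,\qquad P_k=w_k-w_{k-1}.$$
Write $W\wedge P=\det(W,P)$, and define
$$e_k=\mathbb E\big[|W_k|^2+|P_k|^2\big],\quad a=\mathbb E\big[|\tilde V|^2+|\tilde W|^2\big],\quad z_k=e_k+a,\quad J_k=\mathbb E[W_k\wedge P_k].$$
Expectations include the randomness of earlier stages, and $\mathbb E_k$ conditions on everything before $I_k$ is drawn. Note that $J_1=0$ and $e_k\ge2J_k$.

The main step is to show that the angular momentum $J$ increases over each slow period.

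**Lemma 1.** *If $k+T\le m+1$, then*
$$J_{k+T}-J_k\ge\gamma T\Big(\frac{e_k}{208}-\frac{5z_k}N\Big).$$

Its proof uses three lemmas, which are proved in the Supplementary Material.

**Lemma 2.** *Each $g_i$ is $L$-smooth, $\mu$-strongly convex and minimized at $0$. We have $f\ge|W|^2/(4\eta)$, $|\partial_W\psi(V,W)|\le|V|$ and $\gamma\asymp\rho^{11}\eta L\sigma^2$. The gradients of $\psi_j$ and of $\chi_j^2\,\Phi(V_j^2,|W|^2)$ are $O(1)$-Lipschitz and vanish at the origin. Finally, each of*
$$\sqrt\alpha,\quad \nu,\quad \omega/\alpha^2,\quad \gamma/\omega,\quad \omega^2/\gamma,\quad (1-\beta)/\gamma,\quad \alpha^2\,\mathbb E\zeta_k^4\tag{3}$$
*is $O(\rho)$.*

For a single iteration, we drop the index $k$ and mark the next iterate with a prime. Let
$$S^2=|V|^2+|R|^2+|W|^2+|P|^2+|\tilde V|^2+|\tilde W|^2 .$$
The energy of cylinder $j$ is $H_j=\Gamma_j+R_j^2$, where $\Gamma_j=V_j^2+2\rho\psi_j=(1+O(\rho))V_j^2$.

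**Lemma 3.** *With all $O(\cdot)$ terms determined before $I_k$ is drawn,*
$$W'+\mathrm iP'=e^{-\mathrm i\omega}(W+\mathrm iP)-\mathrm i\gamma\,\partial_W\psi(V,W)+O(\rho\gamma S)+\zeta\,O(\omega S),\tag{4}$$
$$V'+\mathrm iR'=e^{-\mathrm i\alpha}(V+\mathrm iR)+O(\rho\alpha S)+\zeta\,O(\alpha S),\tag{5}$$
$$\mathbb E_k[W'\wedge P']=W\wedge P-\gamma\,W\wedge\partial_W\psi(V,W)+O(\rho\gamma S^2).\tag{6}$$
*Moreover, there is a vector $D=G(W)-G(\tilde W)+O(\rho S)$ such that $\hat H_j=\Gamma_j+(R_j-\alpha\zeta D_j)^2$ satisfies*
$$\mathbb E_k\big|H_j'-(1-\alpha^2)\hat H_j\big|=O(\rho\alpha^2S^2).\tag{7}$$

**Lemma 4.** *Throughout the stage,*
$$\mathbb E\big[|V_k|^2+|R_k|^2\big]\le4z_k,\qquad |z_{k+1}-z_k|\le5\gamma z_k,\qquad |J_{k+1}-J_k|\le5\gamma z_k .$$

*Proof of Lemma 1.* Put $z=z_k$. Since $\gamma T=O(\rho)$, Lemma 4 gives $z_t=(1+O(\rho))z$ and $\mathbb ES_t^2=O(z)$ for $k\le t\le k+T$.

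Divide the period into $2/\rho$ consecutive blocks of length $\ell$, indexed by $p=0,1,\dots$, and put
$$\bar W_p=W_k\cos(\pi\rho p)+P_k\sin(\pi\rho p),\qquad \bar D_p=G(\bar W_p)-G(\tilde W).$$
Unroll (4). In $L^2$, the drift terms contribute $O(\gamma T\sqrt z)$. The noise terms are orthogonal and contribute $O(\omega\sqrt{Tz})$. The rotation angle varies by at most $\pi\rho$ within a block. Hence, for $t$ in block $p$,
$$\|W_t-\bar W_p\|_{L^2}+\|D_t-\bar D_p\|_{L^2}=O(\rho\sqrt z).\tag{8}$$

*Step 1: a cylinder that receives noise heats up.* Fix a block $p$ and a cylinder $j$, and drop the index $j$. Let $\Delta=\bar D_{p,j}^2$, and abbreviate $\Phi(\cdot)=\Phi(\cdot,\Delta)$. We claim that, for any weight $\lambda\in[0,1]$ determined before $I_k$ is drawn,
$$\operatorname{avg}_t\mathbb E\big[\lambda\Phi(V_t^2)\big]\ge\tfrac1{26}\mathbb E[\lambda\Delta]-O(\rho z),\tag{9}$$
where the average is over the block. The event $\Delta=0$ contributes nothing to either expectation, so we may set $\lambda=0$ there.

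Consider one iteration $t$. Let $\varphi(x)=\Phi(\Gamma+x^2)$ and $\xi=\varphi(x)/\Delta\in[0,1]$. Since $\Gamma\ge0$, differentiation gives
$$\varphi''(x)\ge(1-\xi)^2(2-8\xi)\ge2-12\xi .$$
For $x$ between $R$ and $R-\alpha\zeta D$, subadditivity gives $\varphi(x)\le2\Phi(H)+2\Phi(\alpha^2\zeta^2D^2)$. By Taylor's theorem,
$$\Phi(\hat H)\ge\Phi(H)-\alpha\zeta D\varphi'(R)+\alpha^2\zeta^2D^2\Big[1-\frac{12\Phi(H)+12\Phi(\alpha^2\zeta^2D^2)}\Delta\Big].$$
The bracket lies in $[-23,1]$. Replacing the factor $D^2$ in front of it by $\Delta$ therefore costs at most $23\alpha^2\zeta^2|D^2-\Delta|$. Using $\Phi(x)\le x$ and $\alpha^2\mathbb E\zeta^4=O(\rho)$, we get
$$\mathbb E_t\Phi(\hat H)\ge\Phi(H)+\alpha^2\big[\Delta-12\Phi(H)-23|D^2-\Delta|-O(\rho S^2)\big].$$
Concavity gives $\Phi((1-\alpha^2)\hat H)\ge(1-\alpha^2)\Phi(\hat H)$, and $\mathbb E_t|\hat H-H|=O(\alpha S^2)$. Together with (7) and the Lipschitz property of $\Phi$, this yields
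$$\mathbb E_t\Phi(H')\ge\Phi(H)+\alpha^2\big[\Delta-13\Phi(H)-23|D^2-\Delta|-O(\rho S^2)\big].$$
Multiply by $\lambda$, take expectations and sum over the block. We have $0\le\Phi\le\Delta$, $\mathbb E\Delta\le2z$ and $\alpha^2\ell=1/\rho$. Also $\mathbb E|D_t^2-\Delta|=O(\rho z)$ by (8). Therefore
$$13\operatorname{avg}_t\mathbb E[\lambda\Phi(H_t)]\ge\mathbb E[\lambda\Delta]-O(\rho z).\tag{10}$$

It remains to pass from energy to position. By subadditivity,
$$\Phi(H_t)\le\Phi(V_t^2)+\Phi(R_t^2)+O(\rho S_t^2).$$
Let $t_0=\lfloor\pi/(2\alpha)\rfloor$. Unrolling (5) gives $\|V_{t+t_0}-R_t\|_{L^2}=O(\rho\sqrt z)$ when both times lie in the block. This excludes only a fraction $t_0/\ell=O(\rho)$ of the times. Hence the block averages of $\mathbb E[\lambda\Phi(R_t^2)]$ and $\mathbb E[\lambda\Phi(V_t^2)]$ differ by $O(\rho z)$, and (10) implies (9).

*Step 2: hot cylinders produce torque.* Since $W\wedge\partial_W$ is the angular derivative,
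$$-W\wedge\partial_W\psi=\sum_j\Big(\chi_j^2-\frac1N\Big)\Phi(V_j^2,|W|^2).\tag{11}$$
By Lemma 4, the terms with coefficient $1/N$ subtract at most $(4+O(\rho))z/N$ in expectation.

In the other terms, we replace $W_t$ by $\bar W_p$. By (8) and Lemma 2, this costs $O(\rho z)$. From now on $\chi_j$ is evaluated at the angle of $\bar W_p$. Choose $\lambda=\chi_j^2\min\{1,|\bar W_p|^2/\Delta\}$. Monotonicity and concavity give
$$\chi_j^2\,\Phi(V_j^2,|\bar W_p|^2)\ge\lambda\,\Phi(V_j^2,\Delta).$$
By (9), the expected block average of these terms is at least $\frac1{26}\mathbb E\Xi_p-O(\rho z)$, where
$$\Xi_p=\sum_j\chi_j^2\min\{\bar D_{p,j}^2,\ |\bar W_p|^2\}.$$

To remove the influence of the snapshot, pair opposite blocks. We have $\bar W_{p+1/\rho}=-\bar W_p$, and $G$ is odd. For each $j$, one of the two numbers $|\pm G_j(\bar W_p)-G_j(\tilde W)|$ is at least $|G_j(\bar W_p)|$. Thus
$$\Xi_p+\Xi_{p+1/\rho}\ge\sum_j\chi_j^4\,|\bar W_p|^2\ge\tfrac12|\bar W_p|^2 .$$
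The average of $\mathbb E|\bar W_p|^2$ over $p$ is $e_k/2$, so the average of $\mathbb E\Xi_p$ is at least $e_k/8$. Summing (6) over the period and using (11),
$$J_{k+T}-J_k\ge\gamma T\Big(\frac{e_k}{208}-\frac{4z}N-O(\rho z)\Big).$$
For small $\rho$, this proves the lemma. $\square$

The gains of Lemma 1 compound, both within a stage and across restarts.

**Theorem 1.** *There are absolute constants $C_0,c_0>0$ with the following property. Under (1), run Acc-Prox-SVRG on problem (2) from any point with $u=0$ and $w\ne0$. Then, for all $s\ge1$,*
$$\mathbb E[f(\tilde x_{s+1})-f(x_*)]\ge\tfrac12\exp\big(c_0\,\eta L\sigma^2ms\big)\,\big(f(\tilde x_1)-f(x_*)\big).$$
*The bound with $s=1$ also holds for $m$ iterations of plain mini-batch Nesterov.*

For example, take $b=n-1$, $\eta\in[\frac1{2L},\frac1L]$, $\beta=\frac{1-\sqrt{\mu\eta}}{1+\sqrt{\mu\eta}}$ and $m\ge\sqrt\kappa$. Then $\sigma^2=(n-1)^{-2}$, so (1) holds as soon as $\kappa\ge16C_0^2n^4$.

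Retuning cannot restore the accelerated rate. Let $K(\epsilon)$ be the least value of $sm$ over all choices of $(\eta,\beta,m,s)$ that guarantee
$$\mathbb E[f(\tilde x_{s+1})-f(x_*)]\le\epsilon\,(f(\tilde x_1)-f(x_*))$$
for every problem satisfying Assumptions 1–3 and every starting point. The parameters may depend on $n,b,L,\mu$ and $\epsilon$.

**Corollary 1.** *For all $n\ge2$, $1\le b\le n$, $\kappa\ge2$ and $0<\epsilon\le1/4$,*
$$K(\epsilon)=\Theta\Big(\Big(\sqrt\kappa+\frac{n-b}{b(n-1)}\,\kappa\Big)\log\frac1\epsilon\Big).$$
*If $\kappa\ge n$, the optimal number of component gradients is $\Theta\big((b\sqrt\kappa+\frac{n-b}{n-1}\kappa)\log\frac1\epsilon\big)$.*

Thus, for $b\ge n/2$, the accelerated iteration count is attainable if and only if $n-b=O(n^2/\sqrt\kappa)$. The gradient count is affine in $b$, so no intermediate batch size improves on the better of $b=1$ and $b=n$ by more than a constant factor.

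Quadratic problems behave very differently. The next result is proved in the Supplementary Material.

**Proposition 1.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that Assumptions 1 and 2 hold, every $g_i$ is quadratic, and $h=0$. Take $b\ge(1-c_1)n$, $\eta=\frac1{2L}$, $\beta=\frac{1-\sqrt{\mu\eta}}{1+\sqrt{\mu\eta}}$ and $m\ge C_1\sqrt\kappa\log(2\kappa)$. Then each stage at least halves the expected objective gap.*

Table 1: Inner iterations divided by $\log(1/\epsilon)$, for $n\ge2/c_1$.

| Examples left out | Quadratic problems | All problems |
|---|---|---|
| none | $O(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |
| one | $O(\sqrt\kappa\log\kappa)$ | $\Theta(\sqrt\kappa+\kappa/n^2)$ |
| $\lfloor c_1n\rfloor$ | $O(\sqrt\kappa\log\kappa)$ | $\Theta(\sqrt\kappa+\kappa/n)$ |

We now prove the theorem and its corollary.

*Proof of Theorem 1.* Let $\Lambda=10^8$, and suppose that a stage starts with
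$$0<z_1\le\Lambda e_1.\tag{12}$$
This holds in the first stage, where $z_1=2e_1$. We show that the stage multiplies $\mathbb E|W|^2$ by at least $e^{\gamma m/300}$, and that the next stage again satisfies (12).

Put $\vartheta=\gamma T=O(\rho)$, and use the superscript $(p)$ for values at time $1+pT$. By Lemma 4, during the following $T$ steps, $z$ and $J$ change by at most $6\vartheta z^{(p)}$. By (1) and Lemma 2, we may assume that $\gamma m$ exceeds any given absolute constant.

Call $p$ *good* if $e^{(p)}\ge e_1/(10^4\Lambda)$. For good $p$, (12) gives $z^{(p)}\le(1+10^{20})e^{(p)}$. Since $N=10^{24}$, Lemma 1 then gives
$$J^{(p+1)}-J^{(p)}\ge\vartheta e^{(p)}/400 .\tag{13}$$

Let $p_0=\lceil1/(24\Lambda\vartheta)\rceil$. For $p\le p_0$ and small $\rho$,
$$|e^{(p)}-e_1|=|z^{(p)}-z_1|\le\big((1+6\vartheta)^p-1\big)z_1\le e_1/2 .$$
So these $p$ are good, and $J^{(p_0)}\ge e_1/(19200\Lambda)$. Since $e^{(p)}\ge2J^{(p)}$, induction with (13) shows that every later $p$ in the stage is good, with
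$$J^{(p)}\ge\frac{e_1}{19200\Lambda}\Big(1+\frac\vartheta{200}\Big)^{p-p_0}.$$
Summing (13) also gives
$$z^{(p)}\le z_1+6\vartheta\sum_{p'<p}\big(e^{(p')}+a\big)\le2400J^{(p)}+(1+6\vartheta p)\Lambda e_1 .$$

Take $p=\lfloor m/T\rfloor$. Then $\gamma m-1\le\vartheta p\le\gamma m$ and $\vartheta p_0\le1$. Since $\gamma m$ is large, the last two displays imply
$$J^{(p)}\ge10^7e^{\gamma m/300}e_1,\qquad z^{(p)}\le2500J^{(p)} .$$
The remaining steps of the stage change $z$ and $J$ by at most $6\vartheta z^{(p)}\le J^{(p)}/10$. Hence
$$J^{(p)}\le z_{m+1}\le3000J_{m+1}.$$
By Cauchy–Schwarz, $J_{m+1}^2\le z_{m+1}\mathbb E|W_{m+1}|^2$. It follows that
$$\mathbb E|W_{m+1}|^2\ge10^{-7}z_{m+1}\ge e^{\gamma m/300}\,\mathbb E|W_1|^2 .$$

The next stage has $e_1^{\rm new}=\mathbb E|W_{m+1}|^2$. By Lemma 4,
$$z_1^{\rm new}=2\mathbb E|W_{m+1}|^2+\mathbb E|V_{m+1}|^2\le6z_{m+1}\le\Lambda e_1^{\rm new},$$
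so (12) persists. Finally, $f(x_*)=0$, $f\ge|W|^2/(4\eta)$ everywhere, and $f=|W|^2/(2\eta)$ at the starting point. Since $\gamma\asymp\rho^{11}\eta L\sigma^2$, the claimed bound follows.

All $\nabla g_i(0)$ vanish, so plain mini-batch Nesterov is the same recursion with the snapshot in $v_k$ placed at $0$. The lemmas and the argument above apply with $\tilde V=0$, $\tilde W=0$ and $a=0$. $\square$

*Proof of Corollary 1.* Theorem 1 of [1], with its parameter $p=1/10$, states that each stage at least halves the expected gap if
$$\eta=\min\Big\{\frac\mu{6400\,\sigma^4L^2},\frac1{2L}\Big\},\qquad \beta=\frac{1-\sqrt{\mu\eta}}{1+\sqrt{\mu\eta}},\qquad m\ge\frac{\log9}{0.9\sqrt{\mu\eta}} .$$
This gives the upper bound.

For the lower bound, suppose that $(\eta,\beta,m,s)$ guarantees accuracy $\epsilon$. Take $h=0$ and all $g_i=\lambda x^2/2$. A stage multiplies $x$ by a polynomial $\mathcal P(\lambda)$ with $\mathcal P(0)=1$, and $|\mathcal P|^{2s}\le\epsilon$ on $[\mu,L]$. If $\eta>2/L$, the iterates for $\lambda=L$ alternate in sign and grow. Hence $\eta\le2/L$.

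Put $\tau=\min\{m,1/(1-\beta)\}$, $t=3\eta\mu$ and $\varrho=\min\{1+2t\tau,\ e^{\sqrt{2t}}\}$. We claim that $|x_k|,|y_k|\le\varrho^{k-1}$ for $x_1=1$ and every complex $\lambda$ with $|\lambda|\le3\mu$. If this holds up to time $k\le m$, then for $l\le k$,
$$|x_{l+1}-x_l|\le t\sum_{l'\le l}\beta^{l-l'}\varrho^{l'-1}\le t\varrho^{l-1}\min\Big\{\tau,\frac\varrho{\varrho-1}\Big\}\le\frac{\varrho-1}2\varrho^{l-1}.$$
Therefore $|x_{k+1}|,|y_{k+1}|\le1+2\sum_{l\le k}|x_{l+1}-x_l|\le\varrho^k$, which proves the claim.

Apply the maximum principle to $\log|\mathcal P|$ on the disc $|\lambda|<3\mu$ slit along $[\mu,2\mu]$. The harmonic measure of the slit at $0$ is an absolute constant $c>0$, so
$$0=\log|\mathcal P(0)|\le\frac c{2s}\log\epsilon+m\log\varrho .$$
Thus $\log(1/\epsilon)=O(sm\,\Upsilon)$, where
$$\Upsilon=\min\{\eta\mu\tau,\sqrt{\eta\mu}\}=\frac{\eta\mu}{\max\{1/m,\ 1-\beta,\ \sqrt{\mu\eta}\}} .$$
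We have $\Upsilon\le\sqrt{2/\kappa}$. By Theorem 1, the second condition in (1) must fail, so also $\Upsilon\sigma^2\kappa\le C_0$. This proves the lower bound on $K(\epsilon)$.

The method uses $s(n+2bm)$ gradients. The last statement follows because $b\sqrt\kappa+\frac{n-b}{n-1}\kappa\ge n$ when $\kappa\ge n$. $\square$

## 4 Conclusion

We determined the worst-case iteration complexity of Acc-Prox-SVRG for every mini-batch size. The finite-population factor in the known upper bound is necessary, even for a single omitted example. Near the full batch, the obstruction is nonlinear and cannot be seen on quadratic models.

Our lower bound concerns expected error and constant momentum in $[0,1]$. The hard problem has Lipschitz gradients but is not twice differentiable at its minimizer. Its dimension and constants are absolute but enormous, so we make no claim about how often the effect occurs on practical data.

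## References

[1] A. Nitanda. Stochastic proximal gradient descent with acceleration techniques. NIPS, 2014.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[3] R. Kidambi, P. Netrapalli, P. Jain and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. arXiv:1803.05591.

[4] C. Liu and M. Belkin. Accelerating SGD with momentum for over-parameterized learning. arXiv:1810.13395.

[5] M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. arXiv:2002.12414.

[6] D. Morwani, A. Meterez, P. Nair and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.

[7] S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.

[8] A. Dang, R. Babanezhad and S. Vaswani. (Accelerated) noise-adaptive stochastic heavy-ball momentum. arXiv:2401.06738.

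[9] B. Shi, S. Du, M. Jordan and W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. Mathematical Programming, 2022.

[10] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization, 2016.

[11] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[12] P. Reimann. Brownian motors: noisy transport far from equilibrium. Physics Reports, 2002.

[13] R. Filliger and P. Reimann. Brownian gyrator: A minimal heat engine on the nanoscale. Physical Review Letters, 2007.

[14] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[15] V. Vatutin and V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory of Probability and Its Applications, 27, 1982.

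# Supplementary Material

## A Proof of Lemma 2

The functions $|W|^2M_j(\phi)$, $|W|^2\chi_j^2(\phi)$ and $|W|^2G_j(W)$ have locally Lipschitz gradients on $\mathbb R^2$. Hence $\psi_j$, $\chi_j^2\Phi(V_j^2,|W|^2)$ and $q$ have locally Lipschitz gradients away from the origins of their domains. They are positively homogeneous of degree two. Their gradients are therefore globally $O(1)$-Lipschitz and vanish at the origin.

The tangential and radial derivatives of $\psi_j$ in $W$ are bounded by $\frac12|M_j'||V_j|$ and $|M_j||V_j|$, respectively. Since $\sum_j(M_j')^2\le1$ and $|M_j|\le\pi/N$,
$$|\partial_W\psi|\le\big(\tfrac12+\pi/\sqrt N\big)|V|\le|V| .$$

The definitions of the scales give
$$\nu^2\asymp\rho^2\sigma,\quad \delta\asymp\rho^4\sigma,\quad \alpha^2\asymp\rho^4\eta L\sigma,\quad \omega=\pi\rho^2\alpha^2,\quad \gamma\asymp\rho^{11}\eta L\sigma^2 .$$
Since $\eta L\le2$ and $\sigma\le1$, the first five quantities in (3) are $O(\rho)$. The sixth is $O(\rho)$ by (1), for large $C_0$.

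For the last one, note that $\zeta_k$ is the standardized hypergeometric count $|I_k\cap\{1,\dots,r\}|$. This count has variance
$$v=b\,\frac rn\Big(1-\frac rn\Big)\frac{n-b}{n-1}\ge\frac r{2n}\ge\frac\sigma8 .$$
Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [15]. Its fourth central moment is therefore at most $3v^2+v$, which gives $\alpha^2\mathbb E\zeta_k^4\le\alpha^2(3+8/\sigma)=O(\rho)$.

Since $\delta\le1$, the Hessians of $F$ and $A$ in the variables $(U,W)$ equal $I+O(\rho)$ almost everywhere. They lie between $\frac12I$ and $\frac32I$, and in particular $F\ge|W|^2/4$. As $-\rho\le\theta_i\le\rho n/r$, the Hessian of $F+\theta_iA$ lies between $\frac14I$ and $\frac{2n}rI$.

In the variable $x$, the smoothness constant of $g_i$ is thus at most $2n\alpha^2/(r\eta)=O(\rho^4L)\le L$. Its strong convexity constant is at least $\omega^2/(4\eta)$. This is at least $\mu$, because
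$$\omega\ge\rho^6\eta L\sigma\ge\rho^6C_0\sqrt{\mu\eta}.$$
All gradients vanish at $0$. $\square$

## B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We use (3) throughout. The point $y_k$ has coordinates $Y=V+\beta\alpha R$ and $X=W+\beta\omega P$. Since
$$\eta v_k=\nabla_xF(y_k)+\nu\zeta\big(\nabla_xA(y_k)-\nabla_xA(\tilde x)\big),$$
the iteration is exactly
$$R'=\beta R-\alpha Z-\alpha\zeta D,\qquad V'=V+\alpha R',$$
$$P'=\beta P-\omega X-\gamma\,\partial_W\psi(Y,X)-\omega\zeta B,\qquad W'=W+\omega P',$$
where
$$Z=Y+\rho\,\partial_V\psi(Y,X),$$
$$D=\rho^{-1}\big[\partial_UA(\sqrt\delta Y,X)-\partial_UA(\sqrt\delta\tilde V,\tilde W)\big],$$
$$B=\nu\big[\partial_WA(\sqrt\delta Y,X)-\partial_WA(\sqrt\delta\tilde V,\tilde W)\big].$$
We have $Z=V+O(\rho S)$ and $B=O(S)$. Also $\partial_UA(0,W)=\rho G(W)$ and $\sqrt\delta=\rho\nu$, so $D=G(W)-G(\tilde W)+O(\rho S)$.

Equations (4) and (5) now follow from $e^{-\mathrm it}=1-\mathrm it+O(t^2)$. Equation (6) follows from $W'\wedge P'=W\wedge P'$ and $W\wedge X=\beta\omega\,W\wedge P$.

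For (7), drop the index $j$. Write $\approx$ for equality up to a term whose conditional absolute mean is $O(\rho\alpha^2S^2)$. We have
$$V'^2-V^2=2\alpha YR'+(V'-Y)^2-(V-Y)^2,$$
with $V'-Y=-\alpha^2(Z+\zeta D)$ and $V-Y=-\beta\alpha R$. Expand $\psi_j$ to first order around $(Y,X)$. Since $\omega\le\alpha^2$, the motion of $W$ contributes only to the error, and we obtain
$$\Gamma'\approx\Gamma+2\alpha ZR'-\alpha^2R^2 .$$
Completing the square,
$$R'^2+2\alpha ZR'=(\beta R-\alpha\zeta D)^2-\alpha^2Z^2 .$$
Consequently,
$$H'\approx\hat H-\alpha^2(Z^2+R^2)\approx\hat H-\alpha^2H\approx(1-\alpha^2)\hat H.\qquad\square$$

*Proof of Lemma 4.* Let $\mathcal H_k=\mathbb E\sum_jH_{j,k}$. We prove $\mathcal H_k\le3z_k$ by induction. Initially $R_1=0$, and either $V_1=\tilde V$ or, for the plain method, $V_1=0$. Thus $\mathcal H_1\le2a\le3z_1$.

Suppose that $\mathcal H_k\le3z_k$. Then $\mathbb E[|V_k|^2+|R_k|^2]\le4z_k$ and $\mathbb ES_k^2\le5z_k$. Take second moments in (4). By $|\partial_W\psi|\le|V|$ and Cauchy–Schwarz,
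$$|z_{k+1}-z_k|\le2\gamma\sqrt{z_k\cdot4z_k}+O(\rho\gamma z_k)\le5\gamma z_k .$$
The bound for $J$ follows from (6) in the same way.

Since $|G(W)|=|W|$, we have $\mathbb E|D_k|^2\le(2+O(\rho))z_k$. Also $\mathbb E_k\hat H_j=H_j+\alpha^2D_j^2$. Hence (7) gives
$$\mathcal H_{k+1}\le3(1-\alpha^2)z_k+(2+O(\rho))\alpha^2z_k\le3(1-5\gamma)z_k\le3z_{k+1},$$
where we used $\gamma=O(\rho\alpha^2)$. $\square$

## C Proof of Proposition 1

The notation in this section is local. Translate so that $x_*=0$. Let $Q_i$, $Q_I$ and $Q$ be the Hessians of $g_i$, $g_I$ and $g$, and write $\|x\|_Q^2=x^TQx$. Put $\delta=(n-b)/b$ and $\theta=\sqrt{\mu\eta}$.

From $0\preceq Q_i\preceq nQ$ we get $Q_iQ^{-1}Q_i\preceq nQ_i$. Therefore, for every fixed $y$,
$$\mathbb E\|(Q_I-Q)y\|_{Q^{-1}}^2\le\sigma^2(n-1)\|y\|_Q^2=\delta\|y\|_Q^2 .\tag{14}$$

Condition on $\tilde x$, and continue the stage indefinitely. The recursion is
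$$x_{k+1}=y_k-\eta Q_{I_k}y_k+\eta(Q_{I_k}-Q)\tilde x .$$
Write $x_k=x_k^\circ+x_k^\bullet$. The first part starts from $\tilde x$ and omits the last term. The second starts from $0$ and includes it. Each follows deterministic Nesterov on $Q$, perturbed by martingale differences in the gradient. These are $(Q_{I_k}-Q)y_k^\circ$ and $(Q_{I_k}-Q)(y_k^\bullet-\tilde x)$, respectively.

For an eigenvalue $t\in[\theta^2,\frac12]$ of $\eta Q$, the impulse response of the deterministic recursion is
$$r_j=(\beta(1-t))^{j/2}\,\frac{\sin((j+1)\varphi)}{\sin\varphi},\qquad \sin^2\varphi=\frac{t-\theta^2}{1-\theta^2},$$
interpreted as a limit when $\varphi=0$. Since $t\le\sin^2\varphi+\theta^2$ and $\beta\le e^{-2\theta}$,
$$t\,r_j^2\le(\beta(1-t))^j\big(1+\theta^2(j+1)^2\big)=O\big((1-t)^je^{-\theta j}\big).$$
Hence, uniformly in $t$,
$$\sum_je^{\theta j}t^2r_j^2=O(1).\tag{15}$$
In this eigendirection, $t^2r_j^2$ is the gain from the squared $Q^{-1}$-norm of a gradient perturbation to the squared $Q$-norm of the iterate. The response to the initial condition is $r_j-\beta(1-t)r_{j-1}$. Its squares, weighted by $e^{\theta j}$, sum to $O(\kappa^2)$.

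For any horizon $M$, let
$$\Sigma^\circ=\sum_{k\le M}e^{\theta k}\,\mathbb E\|x_k^\circ\|_Q^2,\qquad \Sigma^\bullet=\sum_{k\le M}\mathbb E\|x_k^\bullet\|_Q^2 .$$
Orthogonality of martingale differences, (14), (15) and $\|y_k\|_Q\le2\|x_k\|_Q+\|x_{k-1}\|_Q$ give
$$\Sigma^\circ\le O(\kappa^2)\|\tilde x\|_Q^2+O(\delta)\Sigma^\circ,\qquad \Sigma^\bullet\le O(\delta)\big(\Sigma^\bullet+M\|\tilde x\|_Q^2\big).$$
For small $\delta$, it follows that $\Sigma^\circ=O(\kappa^2)\|\tilde x\|_Q^2$ and $\Sigma^\bullet=O(\delta M)\|\tilde x\|_Q^2$.

Finally, $x_k^\bullet$ is the sum of the random responses to the earlier terms $\eta(Q_{I_l}-Q)\tilde x$. Each such term has mean zero and is independent of all later batches, so these responses are orthogonal. The law of a response depends only on its age. Thus $\mathbb E\|x_k^\bullet\|_Q^2$ is nondecreasing in $k$, and it is bounded by its long-run average. We conclude that
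$$\mathbb E\|x_{m+1}\|_Q^2=O\big(\kappa^2e^{-\theta m}+\delta\big)\|\tilde x\|_Q^2 .$$
For small $c_1$ and large $C_1$, the right side is at most $\frac12\|\tilde x\|_Q^2$. $\square$
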